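# Covering n-ary Node Selection Queries by Annotated Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree annotated by bit vectors of length $n$ describes a Cartesian product of $n$ sets of nodes. We ask how many annotated copies of a tree with $N$ nodes are needed to describe all answers of an MSO-definable $n$-ary query. We show that the worst case is $N^{\alpha+o(1)}$, for an exponent $\alpha$ that can be computed to any precision and is either 0 or at least 1. Every rational number $\alpha\ge 1$ occurs. Up to arity 4, the exponent is 0, 1, or 2. In arity 5 it may be transcendental, and its comparison to $5/3$ is undecidable.

## 1 Introduction

Node selection queries in trees are commonly represented, and taught to learning algorithms, by Boolean annotations. In this paper, we determine how many annotations it takes to present all answers of a query on a tree.

An $n$-ary query $q$ assigns a set $q(t)\subseteq \mathsf{nodes}(t)^n$ to every tree $t$. It is *regular* if it is definable in monadic second-order logic (MSO). Lemay, Niehren, and Gilleron [13] learn such queries from completely annotated examples $(t,q(t))$. They observe that one annotated copy of $t$ can only describe a Cartesian product. Their $n$-ary node selecting tree transducers ($n$-NSTTs) therefore read one copy per answer.

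Fewer copies often suffice. Consider a list of books, and ask for all pairs of an author and a keyword of the same book. A single copy would mix up the books, but one copy per book is enough. Let $\mathsf{ann}_q(N)$ be the number of copies needed in the worst case for trees with at most $N$ nodes. Three questions arise.

**Existence** Does $\mathsf{ann}_q(N)$ have a growth exponent for every regular query?

**Values** Which exponents occur, and in which arities?

**Computability** Can the exponent be obtained from an $n$-NSTT for $q$?

For $n=1$, one copy always suffices. The learning algorithm of [4] relies on this.

For $n>1$, boundedly many copies suffice for finite unions of Cartesian closed queries. These were studied in [14], and Filiot and Tison [8] show how to decide whether a regular query is such a union. We know of no classification of the unbounded case.

The closest quantitative results count answers. The worst case of $|q(t)|$ is $\Theta(N^k)$ for a computable integer $k$, as shown by Bojańczyk [2] for words and by Gallot, Lhote, and Nguyễn [9] for trees. This settles the cost of using one copy per answer.

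We show that the optimal number of copies behaves differently. Its exponent exists and can be approximated (Theorem 1). The growth is either polylogarithmic or at least linear (Theorem 2). For $n\le4$ the exponent is a computable integer (Theorem 3). In general, all rational exponents from 1 on occur, and a simple 5-ary query needs $\Theta(N^{2-\log_32})$ copies (Theorem 4). For 5-ary queries, it is undecidable whether $O(N^{5/3})$ copies suffice (Theorem 5).

The main difficulty is that an optimal family of annotations need not be definable, so automata do not apply to it directly. We solve this by a reduction to uniform trees, on which the optimum is governed by products of min-plus matrices. We analyze these by the method of Colcombet and Daviaud [5]. Tropical word automata are known to produce rational exponents [6], and quantities that can be approximated but not compared to rationals [7]. Our examples and our undecidability proof do not use those results.

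## 2 Annotation Numbers of n-ary Queries

We work with binary trees over a finite alphabet $\Sigma$, as in [13]. Unranked trees appear in Section 6. We write $t|_v$ for the subtree at node $v$. Logarithms are binary. Hidden constants depend only on the query.

An *annotation* of $t$ is a function $\beta:\mathsf{nodes}(t)\to\{0,1\}^n$, where $n\ge1$. It *covers* $(v_1,\dots,v_n)$ if the $i$-th bit of $\beta(v_i)$ is 1 for all $i$. It is *sound* for $q$ if it covers only answers, and *blank* if all bits are 0. A *tuple tree* is an annotated tree in which each of the $n$ bits is set exactly once. An $n$-NSTT for $q$ is a tree automaton that accepts exactly the tuple trees of the answers. The regular queries are those that have an $n$-NSTT.

**Definition 1.** *Let $\mathsf{cov}_q(t)$ be the least number of sound annotations that together cover $q(t)$. The annotation number $\mathsf{ann}_q(N)$ is the maximum of 1 and of all $\mathsf{cov}_q(t)$ with $\mathsf{size}(t)\le N$.*

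This is a cover number in the sense of communication complexity [12]. As usual there, a *fooling set* is a set of answers no two of which are covered by one sound annotation. Its cardinality is a lower bound for $\mathsf{cov}_q(t)$. For instance, the query $x=y$ needs $\mathsf{size}(t)$ copies. The query $x\ne y$ needs only $O(\log \mathsf{size}(t))$: number the nodes in binary, and use two copies per digit.

Fix a trimmed $n$-NSTT $A$ for the *complement* of $q$. The *profile* of a tree annotated by $\beta$ is the set of states that $A$ can reach at its root under annotations $\beta'\le\beta$. Let $P$ be the finite set of all profiles. We use three facts.

- **(P1)** An annotation is sound iff its profile contains no final state.
- **(P2)** The profile at a node is a function of its label, its bits, and the profiles at its children. It is monotone in the bits and in these profiles.
- **(P3)** The profile $p$ of an annotated tree determines the profile $p^\circ\subseteq p$ of the same tree left blank.

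The first two are immediate. For the third, all trees evaluated to a given state of $A$ have the same sum of bit vectors [13, Lemma 3]. So $p^\circ$ consists of the states in $p$ for which this sum is zero. For every profile of a blank tree, we fix one such tree as its *representative*.

**Proposition 1.** *Every regular $n$-ary query satisfies $\mathsf{ann}_q(N)=O(N^{\lfloor n/2\rfloor})$.*

*Proof.* Take an answer $(v_1,\dots,v_n)$. Repeatedly choose a lowest node whose subtree contains $v_i$ for at least two indices $i$ not yet discarded, add it to a set $Z$, and discard these indices. Then $|Z|\le\lfloor n/2\rfloor$, and each connected piece of $t-Z$ contains $v_i$ for at most one $i$.

Annotated by the answer, each piece maps the profiles at the nodes of $Z$ directly below it to a profile at its top. Classify the answers by $Z$, by the piece or node of $Z$ holding each $v_i$, and by these maps. There are $O(1)$ classes for each $Z$. Mixing components of answers from one class preserves all the maps. So the union of their annotations is sound. □

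The next lemma is the usual balancing of expressions, which goes back to Brent [3].

**Lemma 1.** *From a regular query $q$ one can compute a regular query $q'$ of the same arity and a constant $c$ with the following properties. We have $\mathsf{ann}_{q'}\le \mathsf{ann}_q$. For $N\geq2$ and every $t$ of size at most $N$, some tree $\tau$ of size at most $cN$ and depth at most $c\log N$ satisfies $\mathsf{cov}_{q'}(\tau)=\mathsf{cov}_q(t)$.*

*Proof.* Consider terms over $\Sigma\cup\{\Box,\circ\}$ denoting trees or one-hole contexts, where $\Box$ is the hole and $\circ$ is substitution. If $\tau$ denotes a tree $t$, its $\Sigma$-labeled nodes correspond to the nodes of $t$, and we set $q'(\tau)=q(t)$. Otherwise $q'(\tau)=\emptyset$. This query is regular, since subterms can be evaluated to states of a deterministic automaton for $q$, or to maps on its states.

Every tree is $C\circ a$ or $C\circ a(s_1,s_2)$, where each of $C,s_1,s_2$ has at most half of the nodes. Every nonempty context is $C_1\circ a(C_2,s)$ or $C_1\circ a(s,C_2)$, where each of $C_1,C_2$ has at most half of the nodes. Decompose recursively. Each step consumes a node, and sizes halve within two steps. □

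In Sections 3 to 5, all profiles and annotations refer to $q'$. Lower bounds for $q'$ hold for $q$, and upper bounds need only be proved on the *shallow* trees $\tau$ of Lemma 1.

## 3 Reduction to Uniform Trees

We reduce the covering problem to the choice of a single annotation on a tree built from repeated blocks.

A *block* $C$ is a tree with a nonempty set $\mathsf{holes}(C)$ of holes, together with a blank profile $o_C$. All holes have the same depth $k\ge1$, and all other subtrees rooted at depth $k$ are representatives. Let $p^\circ=o_C$ and $X\subseteq\mathsf{holes}(C)$. We write $C(X,p)$ for the profile at the root when the holes in $X$ have profile $p$, the others have profile $o_C$, and $C$ is blank.

We require that $C(\{h\},p)$ does not depend on $h$. The partial map $p\mapsto C(\{h\},p)$ is the *action* of $C$. Let $\Gamma_b$ be the finite set of blocks with $k\le b$.

The *joints* of a tuple are its components and their least common ancestors. There are fewer than $2n$. A *frame* is a tuple tree in which all ancestors of joints are joints, and all maximal subtrees without joints are representatives. There are finitely many frames.

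**Definition 2.** *A scheme $\sigma$ is a frame with a word $w_u$ of blocks inserted above each joint $u$. Its length $|\sigma|$ is the number of block occurrences. Its width is the maximum, over all branches, of the sum of $\log|\mathsf{holes}(C)|$ along the branch.*

A *selection* $S$ chooses a nonempty set $X_C\subseteq\mathsf{holes}(C)$ for each block occurrence. It defines an annotated tree $\sigma[S]$ from the bottom up. At a block, the annotated tree built so far is plugged into the holes in $X_C$, and its blank copy into the others. The underlying tree $t_\sigma$ does not depend on $S$.

A selection is *valid* if $\sigma[S]$ is sound and every block $C$ receives a profile $p$ with $p^\circ=o_C$. We only consider schemes that have a valid selection, and define

$$\mathsf{cost}(S)=\sum_C\log\frac{|\mathsf{holes}(C)|}{|X_C|},\qquad \mathsf{val}(\sigma)=\min_{S\text{ valid}}\mathsf{cost}(S).$$

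Selections of singletons define tuples, which we call *diagonal*. Some diagonal tuple is an answer by (P2). All of them have the same profile, so all are answers.

**Lemma 2.** *Every scheme over $\Gamma_b$ satisfies $\mathsf{size}(t_\sigma)\le c_b(|\sigma|+1)2^{\mathsf{width}(\sigma)}$ for a computable constant $c_b$, and*

$$\log\mathsf{cov}(t_\sigma)\ge\mathsf{val}(\sigma)-|\sigma|\log|P|.$$

*Proof.* Each block and each frame node is copied at most $2^{\mathsf{width}(\sigma)}$ times. This bounds the size.

Put $\|S\|=\prod_C|X_C|$. Let $\rho$ be the part of $\sigma$ below some position, and restrict tuples to the components occurring in $\rho$. Suppose that an annotation $\beta$ of $t_\rho$ covers $D>0$ diagonal tuples. We claim that some selection $S$ of $\rho$ has $\|S\|\ge D|P|^{-|\rho|}$ and a profile included in that of $\beta$.

We argue bottom-up. At a joint, $D$ is the product of the numbers for the children, and we combine their selections. At a block, $D$ is a sum over the holes. Apply the claim to each contributing hole, and group these holes by the profile of the selection obtained. Some group $X$ contributes at least $D/|P|$. Select $X$, and use below it the selection of this group with the largest $\|S\|$. In both cases (P2) gives the inclusion.

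If $\rho=\sigma$ and $\beta$ is sound, then $S$ is valid. So $\beta$ covers at most a fraction $|P|^{|\sigma|}2^{-\mathsf{val}(\sigma)}$ of the diagonal tuples. □

For the converse, we must turn one large set of holes into a small cover of all holes.

**Lemma 3.** *Let $|G|\le2^b$, and let $\mathcal F_1,\dots,\mathcal F_k$ be families of subsets of $G$, closed under subsets. Then $G$ has a partition into at most $(b+2)^{k+1}$ parts such that, for each part $H$ and each $i$, one of the following holds:*

- *no nonempty subset of $H$ belongs to $\mathcal F_i$;*
- *$H$ is a union of at most $2(b+2)^k|H|/a$ members of $\mathcal F_i$, where $a$ is the largest size of a member included in $H$.*

*Proof.* For each $i$ separately, keep removing from $G$ a largest remaining nonempty member of $\mathcal F_i$. Label an element by $j$ if it is removed in a set whose size lies in $[2^j,2^{j+1})$, and by $\bot$ if it is never removed. Let $H$ be a largest class of elements with the same $k$ labels. Then $|H|\ge|G|/(b+2)^k$.

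If its $i$-th label is $\bot$, the first case holds. If it is $j$, then $H$ is covered by at most $|G|/2^j$ members. Moreover $a<2^{j+1}$, since all of $H$ was present when the first set with label $j$ was removed. So the second case holds.

Repeat with $G-H$. Nothing remains after $(b+2)^{k+1}$ rounds. □

An answer has one *path* for each joint $u$. It leads to $u$ from a child of the next joint above, or from the root if there is none. A segment from $v$ down to $h$ has an *action*, defined on those $p$ for which $p^\circ$ is the blank profile of $t|_h$. It returns the profile at $v$ when $h$ has profile $p$ and the rest of $t|_v$ is blank.

**Proposition 2.** *Let $q'(t)\ne\emptyset$, $b\ge2$ and $m\ge1$. Cut the paths of each answer $\bar v$ into at most $m$ segments in total, each with 1 to $b$ edges. Then there are schemes $\sigma(\bar v)$ over $\Gamma_b$, with the joints of $\bar v$ and with one block of the same action for each segment, such that*

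$$\mathsf{width}(\sigma(\bar v))\le\log\mathsf{size}(t)+m,\qquad \log\mathsf{cov}(t)\le\max_{\bar v}\mathsf{val}(\sigma(\bar v))+O(m\log b).$$

*Proof.* We first define the blocks. Fix a node $v$ and $1\le k\le b$. For nodes $h$ at distance $k$ below $v$, put $r_h=\mathsf{size}(t|_v)/\mathsf{size}(t|_h)$. Group these nodes by the blank profile $o$ of $t|_h$ and by $\min(b,\lfloor\log r_h\rfloor)$. Their subtrees are disjoint, so the group of $h$ has at most $2r_h$ elements.

For $p,p'\in P$ with $p^\circ=o$, let $\mathcal F_{p,p'}$ contain a subset $X$ of the group if giving profile $p$ to the nodes of $X$, with the rest of $t|_v$ blank, yields a profile included in $p'$ at $v$. These families are closed under subsets. Split every group by Lemma 3, number the resulting $b^{O(1)}$ parts, and fix each cover provided by the lemma as a list.

A part becomes a block when we turn its nodes into holes of $t|_v$ and replace the other subtrees at depth $k$ by representatives. Indeed, all its singletons belong to the same families, so $C(\{h\},p)$ does not depend on $h$.

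To obtain $\sigma(\bar v)$, replace each segment from $v$ to $h$ by the block of the part containing $h$. Replace the blank subtrees attached to joints by representatives. Actions are preserved, so singleton selections are valid. Along a branch, the product of the ratios $r_h$ is at most $\mathsf{size}(t)$. This bounds the width.

Let $V=\max_{\bar v}\mathsf{val}(\sigma(\bar v))$, and choose an optimal selection for each $\sigma(\bar v)$. The *certificate* of $\bar v$ records the frame, the number of segments on each path, and the following data for each segment from $v$ to $h$:

- its length, and the number of the part containing $h$;
- the profiles $p$ below and $p'$ above its block $C$ in the chosen selection;
- the index of a set containing $h$ in the list for this part and for $\mathcal F_{p,p'}$.

Since $X_C\in\mathcal F_{p,p'}$, this list exists and has length at most $b^{O(1)}|\mathsf{holes}(C)|/|X_C|$. So the product of the indices is at most $b^{O(m)}2^V$. There are $b^{O(m)}$ choices for the integer parts of their logarithms, and then at most $b^{O(m)}2^V$ choices for the indices. The other data allow $b^{O(m)}$ choices. Hence there are at most $b^{O(m)}2^V$ certificates.

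It remains to show that the union of the annotations of all answers with a given certificate is sound. The certificate assigns a profile to each *position*, that is, to each joint and each end of a segment. Suppose that one of these answers has node $v$ at some position. Then so do all of them that have a component in $t|_v$. This follows top-down, since the frame and the segment lengths agree.

We show bottom-up that the profile of the union at $v$ is included in the assigned one. At a joint this is (P2). At the top of a segment, all these answers continue to nodes of the same set $X\in\mathcal F_{p,p'}$. The nodes reached have profiles included in $p$, and the rest of $t|_v$ is blank. So the profile at $v$ is included in $p'$. The profile assigned to the root contains no final state, and (P1) applies. □

## 4 Existence and Approximation of the Exponent

We show that a scheme which is hard to cover at one size can be rescaled to any other large size.

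We use Simon's theorem [15]. For a morphism into a finite semigroup $M$, every nonempty word has a factorization tree of height at most $9|M|$. Its leaves are letters, and each inner node has either two children, or at least three children that all have the same idempotent image.

The *support* of a matrix over $(\mathbb R\cup\{\infty\},\min,+)$ is the set of positions of its finite entries. The following lemma is a variant of the approximation method of [5]. We prove the form that we need.

**Lemma 4.** *Let $\Gamma$ be finite, and let $F$ be a morphism from $\Gamma^*$ to min-plus matrices of dimension $d$. Assume that the finite entries for letters lie in $[-b,b]$. From $|\Gamma|,d,b$ and a rational $\varepsilon>0$, one can compute $K$ with the following property. For all words $w$ and reals $\lambda>0$, there is a word $w'$ with the same support such that, at all finite entries,*

$$F(w')\ge\lambda F(w)-\eta\quad\text{and}\quad|w'|\le\lambda|w|+\eta,\qquad\text{where }\eta=\varepsilon\lambda|w|+K(1+\lambda).$$

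*Proof.* We may assume $b=1$ and $\varepsilon\le1/2$. Adding an isolated diagonal entry $-1$ to the matrix of each letter makes the second inequality a case of the first.

We use induction, for all $\varepsilon$ at once, on the height of a factorization tree for the support morphism. For $|w|\le1$, take $w'=w$. Under concatenation the errors add, which handles nodes with boundedly many children.

Let $k=\lceil1/\varepsilon\rceil$, and let $w$ have more than $2k$ children, all with idempotent support $E$. The children in some residue class modulo $k$ have total length at most $\varepsilon|w|$. Call them $z_0,\dots,z_s$, and write

$$w=x_0\,v\,x_{s+1},\qquad v=z_0x_1z_1\cdots x_sz_s.$$

Each $x_i$ is a product of fewer than $k$ children, so the lemma holds for it with some constant $K_1\geq1$. This deals with $x_0$ and $x_{s+1}$. It remains to rescale $v$.

Put $L=2K_1/\varepsilon$ and $\lambda_i=\min(1,L/|x_i|)$ for $1\le i\le s$. Let $y_i=x_i$ if $\lambda_i=1$. Otherwise let $y_i$ be $x_i$ rescaled by $\lambda_i$. Then $y_i$ has support $E$, and

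$$|y_i|\le2L,\qquad F(y_i)\ge\lambda_i\bigl(F(x_i)-2\varepsilon|x_i|\bigr).$$

Only boundedly many words occur as $y_i$. For each such word $y$, round down the partial sums of the numbers $\lambda/\lambda_i$ with $y_i=y$. The differences are integers $m_i\ge0$. On any interval of indices, the sum of $m_i-\lambda/\lambda_i$ over those $i$ with $y_i=y$ lies in $[-1,1]$. We define

$$v'=y_1^{d+1}\,y_1^{m_1}\cdots y_s^{m_s}.$$

This word has support $E$. Take a finite entry $(p,p')$ of $F(v')$ and a path realizing it, with one step per factor $y_i$.

The relation $E$ is transitive. A *class* is a maximal nonempty set $\kappa$ with $\kappa\times\kappa\subseteq E$, and a step is *inner* if it stays in a class. The source of a step that is not inner is never visited again. So at most $d$ steps are not inner, and some step is inner. A class that has been left is never entered again.

Let $F_\kappa(x)$ be the least entry of $F(x)$ on $\kappa\times\kappa$. If $y_i^{m_i}$ contains inner steps, let $\kappa(i)$ minimize $F_\kappa(y_i)$ among their classes. Extend this choice to all $i$, so that $\kappa(1),\dots,\kappa(s)$ follow the order of the path, with repetitions. Then $\kappa(i)$ is constant on at most $d$ intervals. For computable constants $K_2,K_3$ we get

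$$F(v')(p,p')\ \ge\ \sum_im_iF_{\kappa(i)}(y_i)-K_2\ \ge\ \lambda\sum_iF_{\kappa(i)}(x_i)-2\varepsilon\lambda|w|-K_3.$$

Now build a path from $p$ to $p'$ over $v$. Cross each $x_i$ at cost $F_{\kappa(i)}(x_i)$, and connect these crossings by the words $z_i$. Transitivity of $E$ allows this, at an extra cost of at most $\varepsilon|w|$. Hence $F(v')\ge\lambda F(v)-3\varepsilon\lambda|w|-K_3$. Starting from $\varepsilon/4$ completes the induction. □

**Theorem 1.** *For every regular query $q$, the limit*

$$\alpha(q)=\lim_{N\to\infty}\frac{\log\mathsf{ann}_q(N)}{\log N}$$

*exists. Given an $n$-NSTT for $q$ and a rational $\varepsilon>0$, it can be computed up to error $\varepsilon$.*

*Proof.* Let $f(N)\in[0,n]$ be the quotient, and let $\varepsilon<1/8$. We compute $N_0$ such that $f(N')\ge f(N)-O(\varepsilon)$ for all $N,N'\ge N_0$, with a computable hidden constant. This gives convergence at a computable rate. It suffices, since $\mathsf{ann}_q(N_0)$ can be found by exhaustive search.

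We may assume $f(N)>0$. Take a shallow tree that needs $\mathsf{ann}_q(N)$ annotations. Cut the paths of each answer into $m=2n\lceil c\log N/b\rceil$ or fewer segments of at most $b$ edges. If $b$ is large in terms of $\varepsilon$, and $N$ is large in terms of $b$, Proposition 2 yields a scheme with

$$|\sigma|\le\varepsilon\log N,\qquad\mathsf{width}(\sigma)\le(1+\varepsilon)\log N,\qquad\mathsf{val}(\sigma)\ge(f(N)-\varepsilon)\log N.$$

For $C\in\Gamma_b$, let $F(C)(p',p)$ be the least value of $\log(|\mathsf{holes}(C)|/|X|)$ over nonempty $X$ with $C(X,p)=p'$, and $\infty$ if there is none. Then $\mathsf{val}(\sigma)$ is a minimum of sums $\sum_uF(w_u)(p'_u,p_u)$. It ranges over the assignments of profiles that respect (P2) at the joints and have no final state at the top. This range depends only on the frame. We add an isolated diagonal entry $-\log|\mathsf{holes}(C)|$ to control the width.

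Apply Lemma 4 to each $w_u$, with precision 1 and $\lambda=(1-4\varepsilon)\log N'/\log N$. Supports are preserved, so the resulting scheme $\sigma'$ has a valid selection. The errors sum to at most $\lambda|\sigma|+2nK(1+\lambda)$. This is at most $2\varepsilon\log N'$ once both $N$ and $N'$ are large. Therefore

$$|\sigma'|\le3\varepsilon\log N',\qquad\mathsf{width}(\sigma')\le(1-\varepsilon)\log N',\qquad\mathsf{val}(\sigma')\ge(f(N)-O(\varepsilon))\log N'.$$

For large $N'$, Lemma 2 gives $\mathsf{size}(t_{\sigma'})\le N'$ and $f(N')\ge f(N)-O(\varepsilon)$. All thresholds used are computable. □

## 5 Small Exponents and Small Arities

We now apply Proposition 2 with boundedly many long segments.

For each path of an answer in a shallow tree, take a factorization tree with respect to the actions of its edges, and cut recursively. A leaf becomes a segment with one edge. At a binary node, cut both children. At a node $w_1\cdots w_r$ with $r\ge3$, cut $w_1$ and $w_r$, and keep $w_2\cdots w_{r-1}$ as one segment.

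We call the block of this last segment a *middle*. The words of blocks for $w_1$ and $w_r$ are its *flanks*. A middle and both its flanks have the same idempotent action. Every other block has at most two holes.

Here $m=O(1)$ and $b=O(\log N)$. So the schemes obtained have width at most $\log N+O(1)$, and

$$\log\mathsf{cov}(t)\le\max_{\bar v}\mathsf{val}(\sigma(\bar v))+O(\log\log N).\tag{1}$$

**Theorem 2.** *For every regular query, either $\mathsf{ann}_q(N)\le(\log N)^{O(1)}$ or $\mathsf{ann}_q(N)=\Omega(N)$. It is decidable which case holds.*

*Proof.* In each of the above schemes, select all holes of the middles and one hole of every other block. This costs $O(1)$. If it is always sound, then (1) gives the first case.

Suppose that it is unsound for some scheme. We build this annotation gradually from a diagonal tuple. Treat each middle before the middles inside its flanks. To treat a middle, visit its annotated copies in turn, and copy the annotation below a filled hole into the other holes one at a time. Consider the first step that destroys soundness.

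This step fills a hole $h$ in a copy of a middle with action $e$. The flanks of this copy still have singleton selections, so they are blank contexts with action $e$. Let $s$ be the annotated tree below the lower flank at a filled hole. Let $p$ be its profile and $s_0$ its blank copy. Let $L$ be the annotated context from the top of the upper flank, through $h$, to the bottom of the lower flank. For some annotated context $U$, the tree $U[L[s_0]]$ is sound and $U[L[s]]$ is not.

The map $\Lambda$ that $L$ induces on profiles satisfies $e\Lambda=\Lambda e=\Lambda$. Since some hole is already filled, $\Lambda(p^\circ)\supseteq e(p)$. Thus

$$\Lambda(\Lambda(p^\circ))\supseteq\Lambda(e(p))=\Lambda(p).$$

It follows that $U[L[L[s_0]]]$ covers a non-answer $\bar x$.

Consider the tree underlying $U[L^k[s_0]]$. Let $\bar x_i$ keep the components of $\bar x$ in $U$, and move all others to the corresponding nodes of the $i$-th copy of $L$. Blank copies of $L$ act as $e$ and are absorbed by the flanks. So annotating only $U$ and the $i$-th copy gives the profile of $U[L[s_0]]$, and $\bar x_i$ is an answer.

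For $i<j$, take from $\bar x_i$ the components that came from the upper copy of $L$, and take the others from $\bar x_j$. By the same absorption, this tuple has the profile of $\bar x$. Hence the $\bar x_i$ form a fooling set of cardinality $k$ in a tree of size $O(k)$.

To decide between the cases, approximate $\alpha(q)$ within $1/3$. □

**Theorem 3.** *For every regular query of arity at most 4, one can compute $k\in\{0,1,2\}$ such that $\Omega(N^k)\le\mathsf{ann}_q(N)\le N^k(\log N)^{O(1)}$.*

*Proof.* By Proposition 1 and Theorems 1 and 2, it suffices to treat $n=4$ and to prove either the upper bound $N(\log N)^{O(1)}$ or the lower bound $\Omega(N^2)$. By (1), the upper bound holds if each of the above schemes has value at most its width plus $O(1)$.

The *load* of a joint is the number of components in its subtree. Suppose that all joints of load at least 2 lie on one branch. Select one hole in each of their blocks, and all holes elsewhere. This covers only diagonal tuples and costs at most the width.

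Otherwise, the root joint has two children $u_1,u_2$ of load 2, and all further joints have load 1. Let $S_j$ select all holes in the middles of $w_{u_j}$ and in the words of joints of load 1, and one hole elsewhere. Both $S_1$ and $S_2$ cost at most the width plus $O(1)$. So we may assume that, in some scheme, both are unsound.

Take a non-answer covered by $\sigma[S_1]$. Let $T_1$ be the subtree starting at the top of $w_{u_1}$, and let $x,y$ be the two components in it. The other two components are placed diagonally. Since the tuple is not diagonal, $x$ and $y$ enter different holes $h,h'$ of one copy of a middle $C$. Let $e$ be its action and $s$ the tree in its holes.

Marking $x$ alone, $y$ alone, or both diagonally in $s$ gives three profiles that do not depend on the holes used inside $s$. All three are fixed by $e$, because $s$ starts with the lower flank.

Let $J$ be the context obtained by plugging $s$ into all holes of $C$ except $h'$. In $T_1$, replace this occurrence of $J[s]$ by $J^k[s]$. Place $x_i,y_i$ diagonally below the hole $h$ of the $i$-th copy of $J$. At the top of the new tree, $(x_i,y_i)$ has the profile of a diagonal pair. For $i<j$, the pair $(x_i,y_j)$ has the profile of $(x,y)$, since the upper flank absorbs the first $i-1$ copies.

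Do the same for $u_2$, and put the two new trees below one copy of the root joint. Combining the $k$ pairs on both sides gives $k^2$ answers. Any two differ on some side, where they can be mixed into a tuple with the profile of one of the two non-answers. This is a fooling set in a tree of size $O(k)$. □

## 6 Fractional Exponents from Unranked Trees

We obtain further exponents from coloring problems. Let $R$ be a regular $r$-ary query that never selects a constant tuple $(x,\dots,x)$. A set $X$ of nodes is *independent* if $X^r\cap R(t)=\emptyset$. Let $\chi_R(t)$ be the least number of independent sets covering all nodes. We define a query $q_R(\bar x,u,v)$ of arity $r+2$ by:

> if $u=v$ then $\bar x\notin R(t)$, and if $u\ne v$ then $\bar x$ is not constant.

**Lemma 5.** *Let $R$ be a conjunction of regular conditions on at most three components each. Then all trees $t$ of size $N\geq2$ satisfy*

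$$N\chi_R(t)\le\mathsf{cov}_{q_R}(t)\le N\chi_R(t)+O(N\log N).$$

*Proof.* All tuples $(x,\dots,x,u,u)$ are answers. A sound annotation covering one of them marks only $u$ in its last two components. So the nodes $x$ for which it covers $(x,\dots,x,u,u)$ form an independent set. Conversely, $X^r\times\{u\}\times\{u\}$ is sound for independent $X$. These answers therefore need exactly $N\chi_R(t)$ annotations.

The other answers are the tuples in which $\bar x$ is not constant, and $\bar x\notin R(t)$ or $u\ne v$. Disequalities are unions of $O(\log N)$ products. The complement of $R(t)$ is a union of $O(N)$ products by Proposition 1. Since intersections of products are products, $O(N\log N)$ annotations suffice. □

It is convenient to define $R$ on unranked trees. We transfer it to their first-child next-sibling encodings, and let it be empty on all other binary trees. This preserves MSO-definability and changes sizes by a constant factor.

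Our queries $R$ select only leaves. Suppose that every set of $M$ leaves has an independent subset of size at least $M^\gamma$, where $0<\gamma<1$. Removing such subsets halves $M$ in $O(M^{1-\gamma})$ steps, so

$$\chi_R(t)=O(\mathsf{size}(t)^{1-\gamma}).\tag{2}$$

**Theorem 4.** *For all $2\le j<d$, some regular query of arity $j+3$ has annotation number $\Theta(N^{2-\log_dj})$. For every rational $\alpha\ge1$, some regular query has annotation number $\Theta(N^\alpha)$.*

*Proof.* A *fork* is a tuple of leaves lying below pairwise different children of one node. Let $R$ select the forks of $j+1$ leaves if all nodes have at most $d$ children, and nothing otherwise. A tuple is a fork iff any three of its components form one, so Lemma 5 applies. Put $\gamma=\log_dj$.

The complete $d$-ary tree of depth $k$ has $d^k$ leaves. An independent set contains at most $j^k$ of them. So $\chi_R=\Omega(N^{1-\gamma})$ on these trees.

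For the upper bound, we use that all $M_1\ge\dots\ge M_d\ge0$ satisfy

$$M_1^\gamma+\dots+M_j^\gamma\ge(M_1+\dots+M_d)^\gamma.$$

To see this, normalize the sum to 1. By concavity, it suffices to check the extreme points $(1/m,\dots,1/m,0,\dots,0)$. There the left side is $\min(m,j)\,m^{-\gamma}\ge1$.

Given $M$ leaves, keep at each node only $j$ children that contain the most of them. The remaining set is independent, and by induction it has at least $M^\gamma$ leaves. Now (2) and Lemma 5 give the first statement.

Taking $d$ and $j$ to be powers of 2 yields all rational exponents in $(1,2)$. Equality yields the exponent 1. Adding two new components that are required to be equal multiplies $\mathsf{cov}(t)$ by exactly $\mathsf{size}(t)$. This gives all larger rationals. □

In arity 5 we obtain the exponent $3/2$ for $d=4$. For $d=3$ we obtain $2-\log_32=1.369\ldots$, which is transcendental by the Gelfond–Schneider theorem. So the arity bound in Theorem 3 is optimal.

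## 7 Undecidability of Exact Comparison

We show that the approximation in Theorem 1 cannot be improved to a comparison, already in arity 5.

A *simple probabilistic automaton* has a finite state set $Q$, an initial state $s_0$, final states, and a transition function $\delta:Q\times\Delta\times\{0,1\}\to Q$. The last argument is a fair coin, tossed anew for each letter of the alphabet $\Delta$. It is undecidable whether such an automaton accepts some word with probability greater than $1/2$ [10].

Let $D=Q\times\mathbb Z_3\times\{0,1\}$. The *fiber* of a state consists of the six points with this first coordinate. A *test* is a subset of $D$ with exactly two points in every fiber. Every test belongs to a partition of $D$ into three tests.

We use a theorem of Greenwell and Lovász [11], see also [1]. If $3^{|Q|-1}$ functions from $Q$ to $\mathbb Z_3$ pairwise agree somewhere, then they are exactly the functions with some fixed value at some fixed argument.

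**Lemma 6.** *Let $\mathcal J$ be a family of pairwise intersecting tests that contains a member of every partition of $D$ into three tests. Then $\mathcal J$ consists of all tests containing some fixed point.*

*Proof.* Split every fiber into three pairs. The tests made of these pairs correspond to functions $g:Q\to\mathbb Z_3$, and $\mathcal J$ contains exactly one of $g,g+1,g+2$. By the cited theorem, those in $\mathcal J$ are the ones containing some fixed pair $\pi$.

A test that misses $\pi$ is disjoint from one of these. So all members of $\mathcal J$ meet $\pi$. By the partition property, all tests containing $\pi$ then belong to $\mathcal J$. Call a pair within a fiber *decisive* if it has these two properties.

Any two decisive pairs meet, since otherwise some test contains one and misses the other. So they lie in one fiber. By the first step, every perfect matching of this fiber contains one. There are five disjoint perfect matchings on six points, hence at least five decisive pairs. Five pairwise meeting pairs on six points are all the pairs through one point.

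All tests containing this point belong to $\mathcal J$. Every other test is disjoint from one of them. □

**Theorem 5.** *Given a 5-NSTT for a query $q$, it is undecidable whether $\alpha(q)\le5/3$, and whether $\mathsf{ann}_q(N)=O(N^{5/3})$.*

*Proof.* Fix a simple probabilistic automaton. Let $T_*$ be the set of points $(s,z,c)$ with $s$ not final and $z\ne0$. We consider unranked trees labeled by letters of $\Delta$, by tests, and by $T_*$, in which nodes labeled by letters have exactly one child.

Choose $z\in\mathbb Z_3$ and coins $c_0,c_1,\ldots$ uniformly and independently. Let $v$ be a node labeled by a set $T$, and let $a_1\cdots a_i$ be the letters above it, read from the root. Put $s_j=\delta(s_{j-1},a_j,c_{j-1})$. The *event* of $v$ is $(s_i,z,c_i)\in T$. Two such nodes on a common branch *conflict* if their events are disjoint. This is MSO-definable, by quantifying over $z$ and over the coins and states along the branch.

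Let $R$ select the triples $(x,y,y')$ of distinct leaves for which $\mathsf{lca}(x,y')$ is a proper ancestor of $\mathsf{lca}(x,y)$ and conflicts with it. On trees not of the above form, $R$ is empty. A set of leaves *branches* at $v$ if it meets the subtrees of two children of $v$. It is independent iff it does not branch at two conflicting nodes. We take $q=q_R$ and distinguish two cases.

*No word is accepted with probability above $1/2$.* The event of a test has probability $1/3$, and that of $T_*$ has probability at least $\frac23\cdot\frac12$. Let $Z$ be the random set of nodes whose events occur. Every set of leaves that branches only in $Z$ is independent.

Fix a nonempty set $X$ of leaves. Let $M_v$ count its elements below $v$, and ignore nodes with $M_v=0$. Let $I_v$ be the largest size of a subset of these elements that branches only in $Z$. We show $\mathbb E\log I_v\ge\frac13\log M_v$ by a standard entropy induction.

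This is clear at leaves. At an inner node $v$, give each child $u$ the weight $\theta_u=M_u/M_v$. We always have $\log I_v\ge\sum_u\theta_u\log I_u$. If $v\in Z$, then $I_v=\sum_uI_u$, and concavity gives $\log I_v\ge\sum_u\theta_u\log(I_u/\theta_u)$. Every node with several children lies in $Z$ with probability at least $1/3$. Thus

$$\mathbb E\log I_v\ge\tfrac13\sum_u\theta_u\bigl(\log M_u-\log\theta_u\bigr)=\tfrac13\log M_v.$$

So $X$ has an independent subset of size at least $|X|^{1/3}$. By (2) and Lemma 5, $\mathsf{ann}_q(N)=O(N^{5/3})$.

*Some word $a_1\cdots a_k$ is accepted with probability above $1/2$.* Let $G$ be the graph whose vertices are $(k,T_*)$ and all $(i,T)$ with $0\le i\le k$ and $T$ a test. Two vertices are adjacent if their events along this word are disjoint. We claim that no random independent set $\mathcal I$ of $G$ contains every vertex with probability at least $1/3$.

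Suppose otherwise. For each $i$, a partition of $D$ into three tests gives a triangle. So almost surely exactly one of its vertices is in $\mathcal I$, and each is in $\mathcal I$ with probability exactly $1/3$. By Lemma 6, the tests $T$ with $(i,T)\in\mathcal I$ are those containing a random point $(s'_i,z'_i,c'_i)$. These points have four properties.

1. Given $s'_i$, the pair $(z'_i,c'_i)$ is uniform. Indeed, exchanging one point of a test for another in the same fiber does not change its probability.
2. We have $s'_0=s_0$. Otherwise, take two tests that contain the point and are disjoint in the fiber of $s_0$. They give adjacent vertices of $\mathcal I$.
3. The state $s'_{i+1}$ equals $\hat s=\delta(s'_i,a_{i+1},c'_i)$. Otherwise, choose $g,g':Q\to\mathbb Z_3$ that differ everywhere, with $g(\hat s)=z'_i$ and $g'(s'_{i+1})=z'_{i+1}$. Take the test $z=g(\delta(s,a_{i+1},c))$ at $i$ and the test $z=g'(s)$ at $i+1$. They give adjacent vertices of $\mathcal I$.
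4. If $(k,T_*)\in\mathcal I$, then the $k$-th point lies in $T_*$. Otherwise, some test contains the point and is disjoint from $T_*$.

By the first three properties and induction, $s'_i$ is distributed like $s_i$. By the first and the last, $(k,T_*)$ is in $\mathcal I$ with probability less than $\frac23\cdot\frac12$. This proves the claim.

By linear programming duality, there are $\gamma<1/3$ and nonnegative integer weights $\omega$ on the vertices, of total $W>0$, such that every independent set of $G$ has weight at most $\gamma W$.

For $M\ge2$, build a tree with one level for each vertex $(i,T)$, in order of increasing $i$. The nodes of this level have label $T$ and $M^{\omega(i,T)}$ children. Insert unary levels for the letters $a_1,\dots,a_k$ where $i$ increases. The tree has $M^W$ leaves and size $N=\Theta(M^W)$.

Let $Y$ be an independent set of leaves. For $y\in Y$, the levels at which $Y$ branches above $y$ form an independent set $J(y)$ of $G$. Two leaves with the same set $J$ diverge at a level in $J$. So at most $M^{\gamma W}$ leaves share this set, and $|Y|\le2^{|G|}M^{\gamma W}$. Hence $\chi_R=\Omega(N^{1-\gamma})$. Lemma 5 gives $\alpha(q)\ge2-\gamma>5/3$. □

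## Future Work

The exponents of regular queries are computable reals in $\{0\}\cup[1,\infty)$, and they include all rationals in this set. We do not have an exact description of them. We also leave open whether the polylogarithmic case of Theorem 2 is always $O(\log N)$.

Our algorithms rely on exhaustive search, and the complexity of the decidable problems remains to be determined. For query induction, the next step is a learner that reads a small family of sound annotations directly, without expanding it into tuple trees.
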